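# Limits of convergence analysis for cutting plane algorithms in nonlinear binary optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cutting plane algorithm of Bui, Lin and Loxton maximizes a possibly nonconcave function over binary points by adding tangent planes. We show that, for quadratic objectives, their sufficient condition for convergence is $\Sigma_2^p$-complete. Convergence itself, meaning that an optimum is found however ties are broken, is coNEXP-complete. This holds even for quadratic knapsack problems with one direction of positive curvature on the capacity hyperplane. For a linear function minus $r$ squares, with integer data, we give a polynomial-space computable iteration bound that is accurate on every instance to a factor $O(13^rL)$, where $L$ is the input length. The exponential factor is unavoidable for such bounds unless PSPACE = EXP. Finally, we construct knapsack instances, given by squared distances of $n$ points on a line, that need $2^{n/2^{O(\log^*n)}}$ iterations from every starting point that fills the knapsack. All results concern zero tolerance and data written in binary.

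## 1 Introduction

Our subject is the maximization problem

$$\max\ f(x)\quad\text{s.t.}\quad x\in C:=K\cap\{0,1\}^n, \tag{P}$$

where $K$ is a polytope given by rational linear constraints, $C\neq\emptyset$, and $f$ is a quadratic with rational coefficients. We denote the optimal value by $f^*$.

For concave $f$, the methods of Kelley [16] and of Duran and Grossmann [9] replace $f$ by the minimum of a growing collection of tangent planes. Bui, Lin and Loxton [6] observed that concavity can be dropped. It is enough that some optimal solution survives all the tangent planes, which is their Condition 1. Under this condition they prove finite convergence and estimate the progress of the algorithm from optimality gaps and gradients.

They also show that Condition 1 is not needed if the starting point is chosen well. For the quadratic knapsack problem with a conditionally negative definite matrix, the condition fails, yet every run that starts with a full knapsack finds an optimum. In their experiments with squared distances in dimension at most ten, the average number of iterations lies between 7 and 15 for $n$ up to 2000, with a cap of 20.

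We ask how far these findings can be improved.

1. *Can Condition 1 be replaced by a usable necessary and sufficient condition?* Condition 1 is $\Sigma_2^p$-complete, but deciding whether all runs find an optimum is coNEXP-complete (Theorem 1). Unconditionally, neither convergence nor failure has short certificates in general. Unless PSPACE = NEXP, no condition decidable in polynomial space characterizes convergence. In the knapsack setting of [6], one direction of positive curvature already produces this hardness (Theorem 4).

2. *How accurate can an iteration bound be on individual instances?* For $f(x)=\langle c,x\rangle-\|Vx\|^2$, with integer data and $r$ rows in $V$, we give a bound accurate to a factor $O(13^rL)$ (Theorem 2). Every polynomial-time computable bound loses an exponential factor on some instances, and so does every polynomial-space computable bound unless PSPACE = EXP. For general quadratics satisfying Condition 1, the loss is $2^{(1-\varepsilon)n}$, almost that of the trivial bound $2^n$ (Theorem 3).

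3. *Does low dimension guarantee few iterations?* It does not. Points on a line can force $2^{n/2^{O(\log^*n)}}$ cuts, wherever on the capacity hyperplane the cuts are taken (Theorem 5).

The closest earlier complexity results concern the simplex method. Disser and Skutella [8] showed that it implicitly solves every problem in NP. Adler, Papadimitriou and Rubinstein [1] and Fearnley and Savani [10] proved that questions about its path are PSPACE-complete. The simplex method is always correct, whereas the property classified here is correctness. On the number of cuts, Hijazi, Bonami and Ouorou [15] gave an example with $n$ squares that needs $2^n$ linearizations, and Basu et al. [4] related the size of optimality certificates to Helly numbers. Theorem 5 uses a single square.

Several ingredients are classical. Greedy independent sets evaluate circuits [7], circuits can be made planar [12], and succinct descriptions raise complexity by an exponential [17]. The difficulty is that the algorithm chooses its own order of evaluation, and that this order must be controlled with a Hessian of rank at most three. We control it by making the algorithm first exhaust a fine planar grid.

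Section 2 develops this simulation. Section 3 applies it to convergence conditions and convergence rates. Section 4 treats the quadratic knapsack problem. For complexity classes and the time hierarchy theorems, see [2].

## 2 Basic methodology

### 2.1 Tangent planes and planar configurations

Write $h_f(x,x'):=f(x')+\langle\nabla f(x'),x-x'\rangle$. Since $f$ is quadratic,

$$h_f(x,x')=f(x)-\tfrac12(x-x')^T\nabla^2f\,(x-x'). \tag{1}$$

With zero tolerance, the algorithm of [6] is as follows.

**Algorithm 1.** Take $x^0\in C$. For $k=1,2,\ldots$:

1. Choose $x^k\in C$ maximizing the *model value* $\min_{l<k}h_f(x,x^l)$, and let $\theta^k$ be the maximum.
2. Stop if $\theta^k\le \mathrm{LB}_k:=\max_{0\le l\le k}f(x^l)$.

A *run* is a sequence $x^0,\ldots,x^T$ produced up to termination, with ties broken arbitrarily. It *succeeds* if it contains an optimal solution. A repeated point stops the algorithm, so $T\le2^n$.

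The pseudocode in [6] omits $f(x^0)$ from $\mathrm{LB}_k$. Our proofs cover both versions. They use only that the algorithm stops when $\theta^k\le f(x^k)$, and that $\theta^T\le\max_{0\le l\le T}f(x^l)$.

By [6, Theorem 1], every run succeeds under the following condition.

**Condition 1.** $\ \max_{x\in C}\min_{x'\in C}h_f(x,x')=f^*$.

We describe our instances geometrically. A *configuration* $(P,\phi,w)$ consists of a finite set $P\subset\mathbb Z^2$ of *sites* and functions $\phi:P\to\mathbb Q$ and $w:P\to\mathbb Z$. For nonempty $S\subset P$, let

$$H_S(p):=\phi(p)+\min_{p'\in S}\big(\|p-p'\|^2-(w(p)-w(p'))^2\big).$$

A nonempty finite sequence of sites $p^0,p^1,\ldots$ is *greedy* if each $p^l$ with $l\ge1$ maximizes $H_{\{p^0,\ldots,p^{l-1}\}}$ over $P$. It *follows* a linear order on $P$ if it always takes the first maximizer. It is *complete* if its set of terms $S$ satisfies $\max_PH_S\le\max_S\phi$. For $\phi=w=0$, greedy sequences are the farthest-point traversals of [13].

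An *encoding* of a configuration consists of a system of integer linear equations in binary variables, integer linear forms $Y=(Y_1,Y_2)$ and $Z$, and a rational linear form $\Gamma$. We require that $Y$ maps the binary solutions onto $P$, and that every binary solution satisfies

$$Z(x)=w(Y(x)),\qquad \Gamma(x)-\|Y(x)\|^2+Z(x)^2=\phi(Y(x)).$$

An instance of (P) *realizes* the configuration on $X\subset C$ if there are a set $G\subset X$ of *good* points and a map from $G$ onto $P$ with the following properties.

- **(R1)** The optimal solutions are exactly the good points whose images maximize $\phi$.
- **(R2)** For every run starting in $X$, the images of the good iterates form a complete greedy sequence.
- **(R3)** For every good $x^0$ and every linear order on $P$, some run from $x^0$ gives a sequence that follows this order.

**Lemma 1.** *Let $\Lambda$ be a positive integer. Suppose a given Boolean circuit reads the digits of $p$, decides whether $p\in P$, and outputs the integers $w(p)$ and $\Lambda^2\phi(p)$. Then one can compute in polynomial time an encoding in which $\Lambda^2\Gamma$ has integer coefficients, and a binary solution above any given site. Maximizing $f=\Gamma-\|Y\|^2+Z^2$ over the set $C$ of binary solutions realizes the configuration on $C$.*

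*Proof.* Extend the circuit so that it also outputs $\Lambda^2(\phi(p)+\|p\|^2-w(p)^2)$, and write it with NAND operations. For bits $a,b,c$, we have $c=\mathrm{NAND}(a,b)$ if and only if

$$a+b+2c-s=2\quad\text{for some }s\in\{0,1\}. \tag{2}$$

Impose (2) for every operation, and set the membership output to 1. Signed integers are linear forms in their two's complement digits, which gives $Y$, $Z$ and $\Lambda^2\Gamma$. Evaluating the circuit gives a solution above a site.

By (1), the model value of $x\in C$ is $H_S(Y(x))$, where $S$ is the set of sites of the earlier iterates. Hence (R1)–(R3) hold with $G=C$. ∎

### 2.2 Greedy sequences evaluate circuits

Let $W=10\cdot2^b$ for an integer $b\ge1$. A *grid circuit* is a directed acyclic graph whose nodes are points of $(5,5)+10\mathbb Z^2$ in $[0,W]^2$, and whose arcs join nodes at distance 10. It has the following additional structure.

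- Every arc is *plain* or *inverting*. The tail of an inverting arc has no other outgoing arc and no incoming inverting arc.
- Some nodes are *free*. A free node has no incoming arc and exactly one outgoing arc, which is plain.
- One node $o$ without outgoing arcs is the *output*.
- Nodes have positive integer *levels* $\ell(u)$, which increase strictly along arcs.

An assignment of bits to the free nodes determines all values. A plain arc carries the value of its tail, and an inverting arc carries the opposite value. A node that is not free has value 1 exactly when all its incoming arcs carry 1.

**Lemma 2.** *Fix a nondeterministic one-tape Turing machine $\mathcal M$. Suppose all its computations on input $\omega$ halt within $\tau\ge\max\{|\omega|,2\}$ steps. There is a grid circuit with $W=O(\tau)$ and levels $O(\tau)$ such that $\mathcal M$ accepts $\omega$ if and only if some assignment gives output 0. If $\mathcal M$ is deterministic, the output does not depend on the assignment. The node, arcs and level at a given position are computable in time $O((|\omega|+\log\tau)^{c_0})$, where $c_0$ is an absolute constant.*

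*Proof.* We may assume that the head starts at cell 1 and never moves left of it, that each step has at most two choices, and that halting configurations repeat. Let the symbol $\sigma_i(j)$ record the content of cell $j$ at time $i$, together with the state if the head is there. It is blank for $j\le0$. For a fixed rule $\delta$ and choice bits $c_i$,

$$\sigma_{i+1}(j)=\delta(\sigma_i(j-1),\sigma_i(j),\sigma_i(j+1),c_i).$$

Form an array of square blocks with rows $i=0,\ldots,\tau$ and columns $j=1,\ldots,2\tau+1$. A block receives a symbol $s$ and a flag from below. It receives two symbols $s'',s'$, a bit $c$ and a flag from the left. It sends $s',s,c$ to the right and $\delta(s'',s',s,c)$ upwards. In both directions it sends a flag, which is 1 exactly when both incoming flags are 1 and $s$ contains no accepting state.

On the left boundary the incoming symbols are blank and $c$ is free. On the bottom boundary, column $j$ receives $\sigma_0(j)$. All incoming boundary flags are 1.

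By induction, the block in row $i$ and column $j$ receives $\sigma_i(j-i)$ from below. At time $i$ the head is in one of the cells $1,\ldots,i+1$, so row $i$ sees it. Hence the flag leaving the top right block is 0 exactly when the chosen computation accepts. This flag is the output.

There are finitely many types of block, depending only on $\mathcal M$. Each is a circuit built from two-input AND, NOT, two-way branching, constants and at most one free bit. Its inputs occupy one arc of the block's boundary and its outputs the complementary arc. Draw it with all wires advancing monotonically from the first arc to the second. Replace each crossing by a planar circuit that exchanges two bits [12]. Monotonicity keeps the result acyclic.

We obtain finitely many plane graphs of maximum degree three. For a large constant $D$, each can be drawn in a $D\times D$ grid, with long wires and with terminals in matching positions on opposite sides. Wires become paths of plain arcs, and a NOT becomes an inverting arc in the middle of such a path. Join facing terminals by plain arcs. In row $i$ and column $j$, give a node the level $(i+j)D^2$ plus its index in a topological order of the block.

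Describing a position requires only arithmetic on its coordinates, a lookup in $\omega$, and a fixed table. ∎

We now turn a grid circuit into a configuration $(P,\phi,0)$. Its sites are *anchors* and *gates*. The anchors are the points of $10\mathbb Z^2\cap[0,W]^2$. The gates are listed in the table, where an arc leaves the node $u$ in the unit direction $e$. Each gate $p$ has a *time* $t(p)$, and $\rho(p)$ denotes its distance to the nearest anchor.

| Gate | Position | $\rho^2$ | Time |
|---|---|---|---|
| node that is not free | $u$ | 50 | $3\ell(u)$ |
| free node | $u$ | 50 | $3\ell(u)+1$ |
| only gate of a plain arc | $u+4e$ | 26 | $3\ell(u)+1$ |
| first gate of an inverting arc | $u+2e$ | 34 | $3\ell(u)+1$ |
| second gate of an inverting arc | $u+5e$ | 25 | $3\ell(u)+2$ |

Choose an integer $\Lambda$ with $\Lambda^2$ larger than every time. Put $\phi=0$ at anchors. At gates put

$$\pi(p):=1-t(p)/\Lambda^2\in(0,1),\qquad \phi(p):=\pi(p)-\rho(p)^2<0.$$

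**Lemma 3.** *A greedy sequence that starts at a corner of $[0,W]^2$ lists every anchor before it lists a gate.*

*Proof.* Here $H_S(p)=\phi(p)+\operatorname{dist}(p,S)^2$. Thus, if the maximum of $\operatorname{dist}(\cdot,S)$ over the whole square is attained at an anchor, the next term is an anchor attaining it.

The second term is therefore the opposite corner. The two remaining corners come next, since they are the only points at distance at least $W$ from the first two terms, and they are $\sqrt2W$ apart.

Suppose $S$ is the square grid of mesh $h=10\cdot2^a$, with $a\ge1$. Every point of the square is within $h/\sqrt2$ of $S$, with equality only at the cell centres. Distinct centres are at least $h$ apart, so all centres are listed next.

Every point of the square now lies in a right isosceles triangle with listed vertices, whose hypotenuse is a side of a cell. Its distance to the listed points is at most $h/2$, with equality exactly at the midpoints of the sides. Distinct midpoints are at least $h/\sqrt2$ apart, so all midpoints are listed next.

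The centres and midpoints are anchors, and together with $S$ they form the grid of mesh $h/2$. Induction completes the proof. ∎

For a gate $p$, let $D(p)$ be the open disc with centre $p$ and radius $\rho(p)$. Call $p$ *open* if no listed site lies in $D(p)$, and *closed* otherwise.

**Lemma 4.** *Greedy sequences that start at a corner have the following properties.*

1. *Once all anchors are listed, $H_S=\pi$ at open gates, $H_S=0$ at anchors, and $H_S<0$ at closed gates. The next term is an open gate of least time if there is one, and an anchor otherwise. The sequence is complete exactly when all anchors are listed and no gate is open.*
2. *For a complete sequence, there is an assignment under which the listed nodes are exactly the nodes of value 1.*
3. *For every assignment, there is a linear order on $P$ such that a sequence following it lists only nodes of value 1.*

*Proof.* At an open gate, $\operatorname{dist}(p,S)=\rho(p)$. At a closed gate, $\operatorname{dist}(p,S)^2\le\rho(p)^2-1$ by integrality. An unlisted anchor has $H_S>0$, while $\max_S\phi=0$. This proves part 1. A listed gate is closed, and closed gates stay closed. Hence gates are listed in order of nondecreasing time, and continuing any greedy sequence eventually makes it complete.

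Let $\mathcal N(p)$ be the set of gates $p'\ne p$ in $D(p)$ with $t(p')\le t(p)$. We determine these sets using two facts. Disjoint arcs and nodes are at least 10 apart. If two gates lie on different arcs at a common node, at distances $\lambda$ and $\lambda'$ from it, their squared distance is at least $\lambda^2+\lambda'^2$.

- Let $p$ be the gate of a plain arc from $u$ to $u'$. Gates on other arcs at $u$ are at distance at least 4 from $u$, and $16+16>26$. The node $u'$ and the other arcs at $u'$ are at distance at least 6 from $p$. Thus $\mathcal N(p)=\{u\}$.
- Let $p$ be the first gate of an inverting arc from $u$ to $u'$. Gates on other arcs at $u$ are at distance 6 from $u$, and $4+36>34$. The node $u'$ and its other arcs are at distance at least 8, and the second gate has a later time. Thus $\mathcal N(p)=\{u\}$.
- The disc of the second gate of an inverting arc has radius 5. The only other gate in it is the first gate of that arc.
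- The disc of a node contains the gates of its outgoing arcs and the last gate of each incoming arc. It misses the first gate of an incoming inverting arc, since $64>50$. So if $u$ is not free, $\mathcal N(u)$ consists of the last gates of its incoming arcs. If $u$ is free, $\mathcal N(u)$ consists of the gate of its outgoing arc.

Let $S$ be the set of terms of a complete sequence. If a gate $p$ is not in $S$, it was closed by a gate chosen while $p$ was open, so $S\cap\mathcal N(p)\ne\emptyset$. A free node and the gate of its arc close each other, so exactly one of them is in $S$. For every other gate $p$, all members of $\mathcal N(p)$ have strictly smaller time, and therefore

$$p\in S\iff S\cap\mathcal N(p)=\emptyset.$$

Assign 1 to the free nodes in $S$ and 0 to the others. By induction on time, the last gate of an arc is in $S$ exactly when the arc carries 0, and a node is in $S$ exactly when its value is 1. This proves part 2.

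When a free node or the gate of its arc is chosen, both are still open and have the same value of $H_S$. For part 3, place each free node before the gate of its arc exactly when the node is assigned 1. Extend the given sequence to a complete one following this order, and apply the preceding paragraph. ∎

## 3 Convergence results

### 3.1 Conditions for convergence

We first determine the complexity of Condition 1.

**Proposition 1.** *Deciding whether an instance of (P) satisfies Condition 1 is $\Sigma_2^p$-complete.*

*Proof.* Since $h_f(x,x)=f(x)$, the condition says that some $x\in C$ satisfies $h_f(x,x')\ge f(x'')$ for all $x',x''\in C$. This proves membership.

For hardness, consider a formula $\exists a\,\forall b\ \psi(a,b)$. Replacing $\psi$ by $\psi\vee b_0$, with a new universal variable $b_0$, we may assume that for every $a$ some $b$ satisfies $\psi$. Use (2) to describe a circuit with inputs $a,b$ and output $\xi=1-\psi(a,b)$. Let $C$ be the set of binary solutions, and let

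$$f=\sum_ia_i(1-a_i)+\xi^2-2\xi.$$

Then $f=-\xi$ on $C$ and $f^*=0$. By (1),

$$h_f(x,x')=-\xi+\|a-a'\|^2-(\xi-\xi')^2.$$

This is nonnegative for all $x'\in C$ exactly when $\xi=0$ and no feasible $x'$ has $a'=a$ and $\xi'=1$. So Condition 1 holds exactly when the formula is true. ∎

The property that Condition 1 guarantees is complete for a much higher class.

**Theorem 1.** *The following problems are coNEXP-complete, even when $\nabla^2f$ has rank at most three and at most one positive eigenvalue.*

*(a) Given an instance of (P) and $x^0\in C$, does every run from $x^0$ succeed?*

*(b) Given an instance of (P), does every run from every starting point succeed?*

*Moreover, (a) is EXP-hard on such inputs even when all runs from $x^0$ have the same outcome.*

*Proof.* A failing run has at most $2^n$ iterations, so it can be guessed and checked in exponential time. Both problems are thus in coNEXP.

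Let $\mathcal M$ be a nondeterministic machine for an NEXP-complete language, with time bound $\tau=2^{\operatorname{poly}(|\omega|)}$. Take the configuration $(P,\phi,0)$ of the circuit in Lemma 2. Let $(P',\phi,0)$ consist of two copies of it, the second translated by $(4W,0)$. Denote the two outputs by $o_1,o_2$.

*Step 1: the copies evolve independently.* Consider a greedy sequence of $(P',\phi,0)$ with any first term $p^0$. The function $H_{\{p^0\}}$ is at most $2W^2$ on the copy containing $p^0$, and at least $9W^2$ at the corners of the other copy. In particular, $p^0$ alone is not complete. The squared distance to $p^0$ is strictly convex, $\phi\le0$, and $\phi=0$ at corners. Hence $p^1$ is a corner of the other copy.

From then on, the nearest listed point to any site lies in that site's own copy. So the terms in each copy form a greedy sequence for that copy. At least one of these two sequences starts at a corner, and both do if $p^0$ is a corner. If the whole sequence is complete, then $H_S\le0$ everywhere, so each of the two that starts at a corner is complete.

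*Step 2: the outputs become optimal.* Define $(P',\phi^+,w)$ by

$$w(o_i)=8,\qquad\phi^+(o_i)=\phi(o_i)+64\qquad(i=1,2),$$

with $w=0$ and $\phi^+=\phi$ elsewhere. Since $\phi(o_i)>-50$, the maximizers of $\phi^+$ are exactly $o_1$ and $o_2$.

If $S$ contains neither output, then $H_S$ is the same function for both configurations, because the added 64 is cancelled by $-8^2$. Thus the two configurations have the same greedy sequences up to and including the first output listed. A sequence without outputs is complete for one exactly when it is complete for the other.

By Lemmas 1 and 2, we can construct in polynomial time an instance realizing $(P',\phi^+,w)$, together with a good point $x^0$ above the origin. Its objective $\Gamma-\|Y\|^2+Z^2$ has a Hessian of the stated kind. By (R1), a run succeeds exactly when its sequence of sites contains an output.

*Step 3: the reduction is correct.* Suppose $\mathcal M$ does not accept $\omega$, so that every assignment gives output 1. By (R2) and Step 2, a failing run would give a complete greedy sequence of $(P',\phi,0)$ without outputs. This contradicts Step 1 and Lemma 4(2). Hence every run from every starting point succeeds.

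Suppose $\mathcal M$ accepts $\omega$. Choose an assignment with output 0, and order $P'$ so that both copies carry the order from Lemma 4(3). By (R3), some run from $x^0$ follows this order. If its sequence reached an output, the segment ending at the first output would be greedy for $(P',\phi,0)$. Its restriction to the copy of that output would start at a corner and follow the order, contradicting Lemma 4(3). So this run fails, and both (a) and (b) have answer no.

For the last assertion, use a deterministic machine for an EXP-complete language. If it rejects, all runs succeed as above. If it accepts, every assignment gives output 0. Every greedy sequence from a corner extends to a complete one, so by Lemma 4(2) none contains the output. By Steps 1 and 2, all runs from $x^0$ fail. ∎

**Corollary 1.** *For each of the problems (a) and (b), neither the problem nor its complement is in NP. Unless PSPACE = NEXP, no condition decidable in polynomial space is necessary and sufficient for the answer yes.*

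*Proof.* If the complement were in NP, then NEXP = NP, contrary to the nondeterministic time hierarchy theorem. If the problem were in NP, then $\mathrm{coNEXP}\subset\mathrm{NP}$, and so

$$\mathrm{NEXP}\subset\mathrm{coNP}\subset\mathrm{coNEXP}\subset\mathrm{NP},$$

with the same contradiction. The second statement holds because PSPACE is closed under complements. ∎

**Remark 1.** Polynomial space covers every condition formed from polynomially many quantifiers over binary points and polynomial-time tests on function values and gradients. Such a condition may also use $f^*$, the second best value, or numbers of feasible points. Adding quantifiers to Condition 1 therefore cannot make it exact, unless PSPACE = NEXP.

### 3.2 Convergence rate

We next consider instances on which convergence is guaranteed, beginning with

$$f(x)=\langle c,x\rangle-\|Vx\|^2,\qquad c\in\mathbb Z^n,\quad V\in\mathbb Z^{r\times n},\quad r\ge1. \tag{3}$$

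For $x\in C$, let $j(x)$ be the integer $j\ge0$ with

$$4^j\le\max\{f^*-f(x),1\}<4^{j+1}.$$

For each $j$, partition $\mathbb R^r$ into the standard half-open cubes of side $2^j/\sqrt r$. The *label* of $x$ consists of $j(x)$ and the cube of that scale containing $Vx$. Let $\nu$ be the number of distinct labels, and $J$ the number of distinct values of $j(x)$. Then $J=O(L)$, where $L$ is the input length.

Counting near-optimal points scale by scale is familiar from Lipschitz global optimization [14, 3]. Covering numbers also govern the uniform approximation of a convex quadratic by tangent planes [18].

**Theorem 2.** *For an objective of the form (3), every run satisfies*

$$T\le\nu\le13^rJ\,T.$$

*The number $\nu$ is computable in polynomial space.*

*Proof.* By (1), $h_f(x,x')=f(x)+\|V(x-x')\|^2$. In particular, $\theta^k\ge f^*$ for all $k$.

Suppose $x^l$ and $x^k$ have the same label, where $l<k$, and put $j=j(x^k)$. Then $\|V(x^k-x^l)\|^2<4^j$. If $x^k$ were not optimal, integrality would give $4^j\le f^*-f(x^k)$, and hence $\theta^k<f^*$. So $x^k$ is optimal and $j=0$. By integrality $Vx^k=Vx^l$, so $\theta^k\le f(x^k)$ and $k=T$. Thus $x^0,\ldots,x^{T-1}$ have distinct labels, and $T\le\nu$.

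At termination $\theta^T\le f^*$. Hence for each $x\in C$ there is $l<T$ with

$$\|V(x-x^l)\|^2\le f^*-f(x)<4^{j(x)+1}.$$

The cube of $x$ therefore lies in the ball of radius $3\cdot2^{j(x)}$ about $Vx^l$. The unit ball in $\mathbb R^r$ has volume at most $(2\pi e/r)^{r/2}$. So for fixed $j$ and $l$, at most $(3\sqrt{2\pi e})^r<13^r$ cubes occur. Summing over $j$ and $l$ gives the second inequality.

To compute $\nu$, find $f^*$ by enumeration, and then count the feasible points that are lexicographically first with their label. Both steps use polynomial space. ∎

We now show that a factor exponential in $r$ must appear. We consider both the class (3) and the larger class of quadratic instances satisfying

$$h_f(x,x')\ge f(x)\qquad\text{for all }x,x'\in C. \tag{4}$$

Inequality (4) implies Condition 1 [6, Corollary 3].

Let $\mathcal M$ be deterministic, and encode its configuration $(P,\phi,0)$ by Lemma 1. Include a variable $\xi$ that equals 1 exactly when $Y(x)=o$. Let $N$ be the number of variables, padded so that $N\ge|\omega|$. Note that $|P|\le2^N$.

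Add $d:=4N^2$ binary variables $\zeta_i$, subject to $\zeta_i\le\xi$, so that $n=N+d$. For $\beta\in\{0,1\}$, define

$$f_\beta:=\Gamma-\|Y\|^2-16\sum_{i=1}^d(2\zeta_i-\xi)^2+16\beta d\,\xi^2.$$

Then $\Lambda^2f_0$ has the form (3) with $r=d+2\le n$. Multiplying the objective by $\Lambda^2$ does not change the runs. Let $x^0$ be a feasible point above the origin.

**Proposition 2.** *Both instances satisfy (4). If $\mathcal M$ accepts $\omega$, every run from $x^0$ has $T\le|P|$. If $\mathcal M$ rejects $\omega$, every such run has $T\ge2^{\gamma_\beta d}$, where $\gamma_0=0.188$ and $\gamma_1=1$.*

*Proof.* Call the feasible points with $\xi=1$ *clones*. Let $x,x'$ be feasible, with sites $p,p'$. We have $f_\beta(x)=\phi(p)-16(1-\beta)d\xi$, so $f^*=0$. By (1),

$$h_{f_\beta}(x,x')=\begin{cases}\phi(p)+\|p-p'\|^2,&\xi'=0,\\ \phi(p)+\|p-o\|^2+16(1-\beta)d,&\xi=0,\ \xi'=1,\\ \phi(o)-16(1-\beta)d+64\|\zeta-\zeta'\|^2,&\xi=\xi'=1.\end{cases} \tag{5}$$

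This gives (4), and hence $\theta^k\ge0$ throughout. By the first line of (5), the sites of a run form a greedy sequence up to and including the first clone.

If $\mathcal M$ accepts, every assignment gives output 0, so by Lemma 4 no clone is visited. A repeated site stops the algorithm, and thus $T\le|P|$.

Suppose $\mathcal M$ rejects. Some clone is visited, since otherwise the sites would form a complete greedy sequence without $o$. When the first clone is chosen, $o$ is an open gate of least time. So no site in $D(o)$ has been visited. The other gates in $D(o)$ have smaller times, so they are closed and have negative model values. As $\theta^k\ge0$, they are never visited later.

Consequently, the cut at any iterate that is not a clone gives every clone a value of at least $\phi(o)+50>0$. But $\theta^T\le0$. So for every $\zeta\in\{0,1\}^d$, some clone among $x^0,\ldots,x^{T-1}$ has a vector $\zeta'$ with

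$$64\|\zeta-\zeta'\|^2\le16(1-\beta)d-\phi(o)<16(1-\beta)d+50.$$

Since 4 divides $d$, this means $\|\zeta-\zeta'\|^2\le(1-\beta)d/4$.

For $\beta=1$ we get $T\ge2^d$. For $\beta=0$, the cube $\{0,1\}^d$ is covered by at most $T$ Hamming balls of radius $d/4$. By the entropy bound, each has at most $2^{0.812d}$ points, so $T\ge2^{0.188d}$. ∎

An *iteration bound* for a class of instances is a function $\Psi$ that assigns to each instance and starting point an integer at most $2^n$, such that every run from that point has $T\le\Psi$.

**Theorem 3.** *Let $\Psi$ be an iteration bound. Assume either that $\Psi$ is computable in polynomial time, or that it is computable in polynomial space and PSPACE ≠ EXP. Then there are instances with starting points, with arbitrarily large $n$ and input length polynomial in $n$, on which every run from that point satisfies the following.*

1. *For the class (3): $\Psi\ge2^{0.18n}\,T$, and $r\le n$.*
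2. *For the class (4) and any fixed $\varepsilon>0$: $\Psi\ge2^{(1-\varepsilon)n}\,T$.*

*In the polynomial-time case, these instances can be chosen with $T$ polynomial in $n$.*

*Proof.* Use $\beta=0$ for part 1 and $\beta=1$ for part 2. By Proposition 2, $\Psi\ge2^{\gamma_\beta d}$ on the instance of every rejected word.

Suppose this inequality also holds for infinitely many accepted words. For these words $T\le|P|\le2^N$, and $N=O(\sqrt n)$. Hence $\Psi/T\ge2^{(\gamma_\beta-o(1))n}$, as required.

Otherwise, the test $\Psi<2^{\gamma_\beta d}$ decides the language of $\mathcal M$, apart from finitely many words. It remains to choose $\mathcal M$ so that this is impossible.

In the polynomial-space case, take an EXP-complete language. The test would place it in PSPACE.

In the polynomial-time case, consider machines with polynomial time bounds $\tau$, for which $\log\tau=O(\log|\omega|)$. By Lemmas 1 and 2, the test runs in time $O(|\omega|^{c_1})$, where $c_1$ depends on $\Psi$ but not on $\mathcal M$. By the deterministic time hierarchy theorem, some polynomial-time machine decides a language that cannot be decided in this time. Choose that machine. On accepted words we then also have $T\le|P|=O(\tau^2)$, which is polynomial in $n$. ∎

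Thus, unless PSPACE = EXP, the best accuracy of a polynomial-space computable bound for the class (3) is $2^{\Theta(r)}$, up to factors polynomial in $L$. We have not determined the constant in the exponent.

## 4 Example: Quadratic Knapsack Problem

The constructions above use many linear constraints. We now remove all but one. Section 5 of [6] studies the problem

$$\max\ f(x)=\tfrac12x^TQx+\langle q,x\rangle\quad\text{s.t.}\quad\sum_{i=1}^nx_i\le m,\quad x\in\{0,1\}^n, \tag{QKP}$$

where $m\ge2$, $q>0$, and $Q=[q_{ij}]$ is symmetric with zero diagonal and positive off-diagonal entries. Let

$$\Pi:=\Big\{x\in\mathbb R^n:\sum_ix_i=m\Big\},\qquad\tilde C:=\Pi\cap\{0,1\}^n.$$

It is proved in [6] that every run starting in $\tilde C$ succeeds if $Q$ is conditionally negative definite, that is, if $f$ is concave on $\Pi$. We consider matrices of the form

$$q_{ij}=\|v_i-v_j\|^2-(z_i-z_j)^2,\qquad v_i\in\mathbb Z^2,\quad z_i\in\mathbb Z. \tag{6}$$

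When all $z_i$ vanish, that guarantee applies. In general, the Hessian of $f$ on $\Pi$ has at most one positive eigenvalue.

**Lemma 5.** *From an encoding with $N$ variables, one can compute in polynomial time an instance of (QKP) of the form (6), with $n=4N$, that realizes the configuration on $\tilde C$. Each binary solution of the encoding extends explicitly to a good point. If $Y_2$ and $Z$ are the zero form, then $q_{ij}=(v_i-v_j)^2$ for distinct integers $v_i$.*

*Proof.* Duplicate each variable, adding the equations $x_i=x_i'$. For each of the resulting $m=2N$ variables, add a complementary variable and an equation saying that the two sum to 1. Call the binary solutions of the enlarged system good. They lie in $\tilde C$, and $Y$ maps them onto $P$. The columns of the enlarged system are pairwise distinct.

We aggregate the equations $E_j(x)=0$ in the classical way (see [11]). Let $R$ be an integer larger than the sum of the absolute values of all their coefficients and constant terms, and put $E:=\sum_jR^jE_j$. A sum $\sum_jR^jc_j$ with integers $|c_j|<R$ vanishes only if every $c_j$ does. Hence a binary point is good exactly when $E(x)=0$. For the same reason, the $n$ linear coefficients of $E$ are distinct integers.

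Let the integer $B\ge1$ bound the sum of the absolute values of the coefficients in each of $\Gamma,Y_1,Y_2,Z$. Define

$$U:=(Y_1+4BE,\ Y_2),\qquad F:=\Gamma-\|U\|^2+Z^2.$$

Let $v_i$ and $z_i$ be the coefficients of $x_i$ in $U$ and $Z$, and define $Q$ by (6). For $i\ne j$ we have $q_{ij}\ge(3B)^2-B^2>0$. Expanding (6) gives

$$\tfrac12x^TQx=\Big(\sum_ix_i\Big)\sum_i(\|v_i\|^2-z_i^2)x_i-\Big\|\sum_ix_iv_i\Big\|^2+Z(x)^2.$$

On $\Pi$, this differs from $F$ by an affine function. Choose $q$ so that $f-F$ is constant on $\Pi$. Adding the same large number to every $q_i$ preserves this property and makes $q>0$.

Now $\nabla f>0$ on $[0,1]^n$. As in [6], adding an item to a knapsack that is not full strictly increases both $f$ and the model value. So all optimal solutions and all iterates with $k\ge1$ lie in $\tilde C$. For runs starting in $\tilde C$, we may therefore ignore the constant and identify $f$ with $F$. For $x,x'\in\Pi$,

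$$h_f(x,x')-f(x)=\|U(x)-U(x')\|^2-(Z(x)-Z(x'))^2. \tag{7}$$

At a good point, $F(x)=\phi(Y(x))\ge-3B^2$. At any other binary point, $|E(x)|\ge1$, so $F(x)\le B-9B^2+B^2\le-7B^2$. This proves (R1).

Let $x$ be good and $x'\in\tilde C$. The right side of (7) is at most $2B^2$ if $x'$ is good, and at least $8B^2$ otherwise. So until a cut at a good point is present, $\theta^k>f^*$ and the algorithm does not stop. Afterwards, the model value of a good point $x$ is $H_S(Y(x))$, where $S$ is the set of sites of the earlier good iterates.

The good iterates thus give a greedy sequence. For its final set $S$,

$$\max_PH_S\le\theta^T\le\max_{l\le T}F(x^l)=\max_S\phi.$$

This proves (R2). For (R3), whenever some good point maximizes the model value, choose a good maximizer whose site is first in the given order.

The last statement of the lemma follows from the definitions of $v_i$ and $z_i$. ∎

**Theorem 4.** *Theorem 1 and Corollary 1 hold for instances of (QKP) of the form (6), with starting points restricted to $\tilde C$ and the Hessian taken on $\Pi$. In particular, deciding whether every run starting in $\tilde C$ succeeds is coNEXP-complete.*

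*Proof.* Membership is unchanged. The reduction in Theorem 1 uses only (R1)–(R3) and a good point above the origin. Lemma 5 provides these in polynomial time. ∎

We finish with squared distances on a line, where convergence is guaranteed. We need an economical encoding of a parabola. The construction uses recursive Chinese remaindering, as in modular multiplication [19]. It benefits from the fact that only variables are counted, so long linear equations cost nothing. As usual, $\log^*$ denotes the iterated logarithm.

**Lemma 6.** *For every $b\ge2$, there is a system of integer linear equations, of size polynomial in $b$, in $N(b)\le b\,2^{O(\log^*b)}$ binary variables with the following property. The variables include the digits of $y=\sum_{i<b}2^iy_i$ and $s=\sum_{i<2b}2^is_i$, and these digits extend to a solution exactly when $s=y^2$.*

*Proof.* For $b$ below a large constant, use a circuit and (2). Otherwise put $t=\lceil2b/\log_2b\rceil$ and $b'=\lceil2\log_2b\rceil$. By Chebyshev's estimates, there are $t$ distinct primes between $b$ and $b^2$. Their product exceeds $2^{2b}$.

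For each of these primes $p$, take a copy of the system for $b'$, which defines numbers $y^{(p)}$ and $s^{(p)}=(y^{(p)})^2$. Add the equations

$$\sum_{i<b}(2^i\bmod p)\,y_i=y^{(p)}+pk_p,\qquad\sum_{i<2b}(2^i\bmod p)\,s_i=s^{(p)}+pk'_p,$$

where $k_p$ and $k'_p$ are signed integers with $O(\log b)$ binary digits.

Every solution has $s\equiv y^2$ modulo each prime. Since $0\le s,y^2<2^{2b}$, it has $s=y^2$. Conversely, if $s=y^2$, take $y^{(p)}=y\bmod p$. The quotients $k_p,k'_p$ are then integers of absolute value $b^{O(1)}$, so the digits provided suffice.

We obtain $N(b)\le O(b)+tN(b')$. For large $b$ we have $tb'\le5b$, and so

$$N(b)/b\le O(1)+5N(b')/b'.$$

The recursion has depth $O(\log^*b)$, which gives the bound. ∎

**Theorem 5.** *For infinitely many $n$, there is an instance of (QKP), of input length polynomial in $n$, with $q_{ij}=(v_i-v_j)^2$ for distinct integers $v_i$, that has the following property. Every finite nonempty set $A\subset\Pi$ satisfying*

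$$\max_{x\in\tilde C}\ \min_{x'\in A}h_f(x,x')\le f^*$$

*has at least $2^{n/2^{O(\log^*n)}}$ elements. Every run starting in $\tilde C$ has at least this many iterations.*

*Proof.* With $Y=(y,0)$, $Z=0$ and $\Gamma=s$, Lemma 6 encodes the configuration

$$P=\{0,\ldots,2^b-1\}\times\{0\},\qquad\phi=w=0.$$

Apply Lemma 5, so that $b\le n=4N(b)$. By (R1), every good point is optimal.

For $p\in P$, take a good point $x$ with $U(x)=Y(x)=p$. By (7),

$$h_f(x,x')=f^*+\|p-U(x')\|^2\qquad(x'\in\Pi).$$

So $A$ contains a point $x'$ with $U(x')=p$. Hence $|A|\ge2^b$, and $b\ge n/2^{O(\log^*n)}$. For a run, take $A=\{x^0,\ldots,x^{T-1}\}$ and use $\theta^T\le f^*$. ∎

**Remark 2.** The set $A$ may contain fractional points of $\Pi$. Choosing better points for the tangent planes, for instance by local search as in [5], therefore cannot reduce their number below this bound. The example of [15] becomes easy when each square receives its own auxiliary variable. That remedy changes nothing here, because $f$ has only one square on $\Pi$.

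**Remark 3.** Large coordinates are necessary in Theorem 5. If the $v_i$ are integers in $[0,M]$, then $\sum_ix_iv_i$ takes at most $mM+1$ values on $\tilde C$. A repeated value stops the algorithm, so $T\le mM+1$. The theorem is thus consistent with the experiments in [6]. Whether points on a line can force $2^{\Omega(n)}$ iterations is left open.
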